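# Risk Control of the Returned Arm in Mean-Variance Best Arm Identification via Perturbed Halving

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mean-variance best arm identification is usually judged by its probability of error. An investor who holds the returned arm, however, also bears the randomness of the selection. We study the excess mean-variance of the payoff actually received, for $K$ Gaussian arms with variances at most $\bar\sigma^2$, risk tolerance $\kappa$ and budget $T$. We find the exact limit of the minimax excess risk, which is positive. Successive Rejects attains it when run with tolerance $\max\{\kappa,\bar\sigma\}$, and for $\kappa<\bar\sigma$ no consistent algorithm does. We then let the investor draw the algorithm's tuning parameters at random before assessing the risk. The minimax excess risk becomes $\Theta\big(T^{-1/4}+\sqrt{(K/T)\log(T/K)}\big)$, with no logarithmic gap between the bounds. This improves on the order $(K/T)^{1/4}$ that the replicable best-arm algorithms based on equal sampling can offer.**

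***Keywords*—Multi-armed bandits; Risk control; Decision variance; Successive rejects; Replicability**

## I. Introduction

In best arm identification with a fixed budget, a learner samples $K$ arms for $T$ rounds and returns one of them. Yu, King and Lyu [1] introduced risk control into this problem by ranking Gaussian arms according to the mean-variance $\sigma^2-\kappa\mu$. Their algorithm `RCMAB.SR` returns the best arm with an error probability that decays exponentially in $T$, and they use it to choose investments.

We ask whether this controls the risk of the investment. The returned arm is random, so the variance of its payoff includes the variance of its mean. A safe arm and a risky arm can have almost the same mean-variance and very different means. An algorithm that wavers between them makes no serious identification error, yet it delivers a payoff that is worse than either arm by the investor's own criterion.

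We give two answers. First, no algorithm with any budget has worst-case excess risk below
$$
V\triangleq\begin{cases}\bar\sigma^4/(4\kappa^2)&\text{if }\kappa\ge\bar\sigma,\\(\bar\sigma-\kappa/2)^2&\text{if }\kappa<\bar\sigma.\end{cases}\tag{1}
$$
`RCMAB.SR` attains $V$ in the limit when it is given the tolerance $\max\{\kappa,\bar\sigma\}$. Thus a very cautious investor should select as if she were less cautious.

Second, the bad instances can be moved by changing the algorithm's parameters. We develop an algorithm, `RCMAB.PH`, whose parameters are drawn once, before sampling. On every instance, the deterministic algorithm so obtained has expected excess risk at most of order
$$
\varepsilon\triangleq T^{-1/4}+\sqrt{\frac KT\log\frac TK}.\tag{2}
$$
We prove that both terms, including the logarithm, are necessary. This is our main result.

## II. Related Work and Preliminary

### A. Related Work

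Successive Rejects is due to [2]. Its risk-averse versions [1], [3] are analyzed through the probability of error.

In cumulative problems, it is known that a learner's choices create risk. For the empirical mean-variance of the reward sequence, the worst-case regret has order $T^{2/3}$ [4], [5]. The closest work is that of Vakili, Boukouvalas and Zhao [6], who identify *decision variance* and show that it forces linear worst-case regret. The positivity of $V$ is the pure-exploration counterpart of their result. Our contributions are its exact value, the rule attaining it, and the rate (2).

Conditioning on a seed is the device used in replicable learning [7]; see [8] for recent work on cumulative regret. Hopkins, Liu, Ye and Yoshida [9] find an $\alpha$-optimal arm $\rho$-replicably, for bounded payoffs, with $\tilde O(K\alpha^{-2}\rho^{-2})$ pulls spread equally over the arms; see also [10]. Taking $\alpha=\rho$ corresponds to an excess risk of $\tilde O((K/T)^{1/4})$. Theorem 3 shows that equal sampling cannot do better. By contrast, the order of (2) does not depend on $K$ at all up to $K=\sqrt T/\log T$.

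We borrow the halving analysis from [11], [12], exponential perturbations from [13], and the intermediate-value argument from the coin lower bound of [7].

### B. Notations

An instance $\nu$ specifies a mean $\mu(y)$ and a variance $\sigma^2(y)$ for each arm $y\in[K]$. Let $\omega(y)=\sigma^2(y)-\kappa\mu(y)$, let $y^*$ minimize $\omega$, and put $\Delta_y=\omega(y)-\omega(y^*)$, so that $\Delta_{y^*}=0$. An algorithm makes at most $T$ adaptive, possibly randomized, pulls. It pulls arm $y$ a total of $s_T(y)$ times and returns $a_T$. The letters $c,C$ denote positive constants depending only on $\kappa$ and $\bar\sigma$.

We use one standard inequality [14, Lemma 1]. If an event determined by the run has probability $p$ under $\nu$ and $q$ under $\nu'$, then
$$
\sum_y\mathbf E_\nu[s_T(y)]\,\mathrm{KL}(\nu_y,\nu'_y)\ge\mathrm{kl}(p,q)\ge\max\Big\{2(p-q)^2,\ p\log\frac1q-\log2\Big\}.\tag{3}
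$$

### C. Definitions

**Definition 1.** *Let $\pi$ be a fresh payoff from the arm returned by $\mathcal A$. The excess risk is*
$$
R(\mathcal A,\nu)\triangleq\mathrm{Var}(\pi)-\kappa\mathbf E[\pi]-\omega(y^*)=\mathbf E[\Delta_{a_T}]+\mathrm{Var}(\mu(a_T)).\tag{4}
$$

The equality is the law of total variance.

**Definition 2.** *A seeded algorithm is a family $(\mathcal A_U)$ indexed by a random seed $U$ that is independent of the payoffs. Its seeded excess risk is*
$$
\bar R(\nu)\triangleq\mathbf E_U[R(\mathcal A_U,\nu)]=\mathbf E[\Delta_{a_T}]+\mathbf E\big[\mathrm{Var}(\mu(a_T)\mid U)\big].\tag{5}
$$

Here the investor sees $U$ before assessing the risk. All randomness in the data still counts as risk, but the seed does not. Corollary 1 also gives a reading of our result that involves no seed.

**Definition 3.** *A sequence of algorithms is consistent if $\mathbb P[a_T\ne y^*]\to0$ on every instance with a unique best arm.*

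## III. Assumptions, Problem and Challenges

### A. Assumptions

1) There are $K\ge2$ arms, with independent payoffs distributed as $\mathcal N(\mu(y),\sigma^2(y))$.
2) The means are arbitrary, and $0<\sigma^2(y)\le\bar\sigma^2$.
3) The learner knows $\kappa>0$ and $\bar\sigma$.

By (3), $R$ and $\bar R$ are continuous in $\nu$. Requiring a unique best arm and unequal variances, as in [1], therefore changes none of the suprema below.

### B. Problem Definition

We seek the two minimax values
$$
R^*(K,T)\triangleq\inf_{\mathcal A}\sup_\nu R(\mathcal A,\nu),\qquad\bar R^*(K,T)\triangleq\inf_{(\mathcal A_U)}\sup_\nu\bar R(\nu).
$$

### C. Challenges

To reach (2), the last comparison needs a constant fraction of the budget, although all $K$ arms may be nearly tied. Independent random bonuses separate the arms, but the largest bonus is about $\log K$ times the gap they create at the top. They therefore lose logarithmic factors when used alone. We avoid the loss by noting that (5) requires only the *mean* of the returned arm to be stable. A single random change of $\kappa$ provides that stability, at a cost independent of $K$.

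## IV. Algorithm

### A. Perturbed Scores

Put
$$
h=T^{-1/4},\qquad c_0=\frac1{\max\{512\bar\sigma^4,\,32(\kappa+1)^2\bar\sigma^2\}},\qquad\eta=\frac{96\,\varepsilon}{\sqrt{c_0}\,\log T}.
$$
The seed consists of $\lambda$, uniform on $[\kappa,\kappa+h]$, and standard exponential variables $\xi_1,\dots,\xi_K$, all independent. The score of arm $y$ is
$$
w(y)=\sigma^2(y)-\lambda\mu(y)-\eta\xi_y.
$$
Let $z$ be the almost surely unique minimizer of $w$, and put
$$
\delta_y=w(y)-w(z),\qquad M=\eta\max_y\xi_y.
$$

From $n\ge2$ pulls, form $\hat w(y)$ using the sample mean and the unbiased sample variance. Recall that $\mathbb P[|\chi^2_m-m|\ge2\sqrt{mt}+2t]\le2e^{-t}$ [15]. Combining this with the Gaussian tail bound gives, for every seed and every $x>0$,
$$
\mathbb P\big[|\hat w(y)-w(y)|\ge x/2\big]\le4e^{-c_0n\psi(x)},\qquad\psi(x)\triangleq\min\{x,x^2\}.\tag{6}
$$

### B. Description of Algorithm

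The operation $\mathrm{Keep}(\mathbf D,n,m)$ pulls every arm of $\mathbf D$ afresh $n$ times. It returns the $m$ arms with the smallest $\hat w$, computed from these pulls only.

**Algorithm 1** `RCMAB.PH`

1. **input** $K$, $T\ge36K$, $\kappa$, $\bar\sigma$, and the seed $(\lambda,\xi)$
2. $\mathbf D\leftarrow[K]$; $r\leftarrow0$
3. **while** $|\mathbf D|>4T^{1/8}$ **do** ▷ *halving phases*
4. $\quad n_r\leftarrow\lfloor(4/3)^rT/(18K)\rfloor$
5. $\quad\mathbf D\leftarrow\mathrm{Keep}(\mathbf D,n_r,\lceil|\mathbf D|/2\rceil)$; $r\leftarrow r+1$
6. **end while**
7. $\mathbf D\leftarrow\mathrm{Keep}(\mathbf D,\lfloor T/(3|\mathbf D|)\rfloor,2)$ ▷ *shortlist phase*
8. **return** $a_T\leftarrow\mathrm{Keep}(\mathbf D,\lfloor T/6\rfloor,1)$ ▷ *final phase*

Halving phase $r$ has $\lceil K/2^r\rceil\le2K/2^r$ arms. These phases therefore use at most $(T/9)\sum_r(2/3)^r=T/3$ pulls. Each of the last two phases also uses at most $T/3$. We will use that $n_r\ge(4/3)^rT/(36K)$.

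## V. Theoretical Analyses

### A. The Exact Value without a Seed

**Theorem 1.**

*(a) For all $K\ge2$ and $T\ge1$, we have $R^*(K,T)\ge V$.*

*(b) Every consistent sequence satisfies $\liminf_{T\to\infty}\sup_\nu R\ge\bar\sigma^4/(4\kappa^2)$.*

*(c) Fix $K$. Run with tolerance $\max\{\kappa,\bar\sigma\}$, `RCMAB.SR` satisfies $\sup_\nu R\le V+O(T^{-1/2})$. Run with tolerance $\kappa$, it satisfies $\sup_\nu R\to\bar\sigma^4/(4\kappa^2)$.*

Throughout, $R$ is evaluated with the true $\kappa$. For $\kappa<\bar\sigma$ we have $V<\bar\sigma^4/(4\kappa^2)$, because $\bar\sigma^2/(2\kappa)-(\bar\sigma-\kappa/2)=(\bar\sigma-\kappa)^2/(2\kappa)$. In this range, consistency and minimax risk control are incompatible.

*Proof.* (a) Fix $v\in(0,\bar\sigma^2)$. In the instance $\nu_d$, arm 1 is $\mathcal N(d,\bar\sigma^2)$ and every other arm is $\mathcal N(0,\bar\sigma^2-v)$. With $p=p(d)=\mathbb P[a_T=1]$,
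$$
R=p\,(v-\kappa d)_++(1-p)(\kappa d-v)_++p(1-p)d^2.\tag{7}
$$
By (3),
$$
|p(d)-p(d')|\le\sqrt T\,|d-d'|/(2\bar\sigma).\tag{8}
$$
We may assume that $\sup_dR<\infty$. Then (7) forces $p\to0$ as $d\to-\infty$ and $p\to1$ as $d\to\infty$. Hence $p$ takes every value in $(0,1)$.

If $\kappa\ge\bar\sigma$, choose $d$ with $p=1/2$, so that $R=|v-\kappa d|/2+d^2/4$. Since $v/\kappa\le\kappa$, this expression is minimized at $d=v/\kappa$. Thus $R\ge v^2/(4\kappa^2)$.

If $\kappa<\bar\sigma$, take $v>\kappa^2$ and choose $d$ with $1-p=\kappa/(2\sqrt v)$. Then
$$
R\ge p\big(v-\kappa d+(1-p)d^2\big)\ge p\Big(v-\frac{\kappa^2}{4(1-p)}\Big)=(\sqrt v-\kappa/2)^2.
$$
In both cases, let $v\uparrow\bar\sigma^2$.

(b) In $\nu_d$, lower the means of arms $3,\dots,K$ to $-1$, and fix $\gamma\in(0,v/\kappa)$. Consistency gives $p(v/\kappa-\gamma)\to0$ and $p(v/\kappa+\gamma)\to1$. For large $T$, some $d$ between these two points has $p(d)=1/2$. All other arms have nonpositive means, so
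$$
\mathrm{Var}(\mu(a_T))\ge d^2/4\ge(v/\kappa-\gamma)^2/4.
$$
Let $\gamma\downarrow0$ and $v\uparrow\bar\sigma^2$.

(c) Let $\tau\ge\kappa$ be the tolerance given to `RCMAB.SR`. In phase $k\in[K-1]$, the algorithm estimates $g(y)=\sigma^2(y)-\tau\mu(y)$ from the first $T_k$ payoffs of each surviving arm and rejects the arm with the largest estimate. For fixed $K$, every $T_k$ has order $T$.

Adding a constant to all means changes neither the law of $a_T$ nor $R$, so assume $\min_yg(y)=0$. Draw all payoffs in advance. A phase raises the smallest surviving value of $g$ by at most twice the largest of the $K$ estimation errors. Each error has second moment at most $2\bar\sigma^4/(T_k-1)+\tau^2\bar\sigma^2/T_k$. Hence $\mathbf E[g(a_T)^2]=O(1/T)$, uniformly in $\nu$.

We have $\mu(y)=(\sigma^2(y)-g(y))/\tau$, and therefore
$$
\omega(y)=(1-\kappa/\tau)\sigma^2(y)+(\kappa/\tau)g(y)\ge0.
$$
In particular, $\Delta_y\le\omega(y)$. Write $\mathbf E[\sigma^2(a_T)]=p\bar\sigma^2$. Since $\sigma^2(a_T)\in[0,\bar\sigma^2]$, its variance is at most $p(1-p)\bar\sigma^4$. By (4),
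$$
R\le(1-\kappa/\tau)\,\bar\sigma^2p+p(1-p)\,\bar\sigma^4/\tau^2+O(T^{-1/2}).
$$
The maximum of the first two terms over $p$ is $\bar\sigma^4/(4\kappa^2)$ for $\tau=\kappa$, and $(\bar\sigma-\kappa/2)^2$ for $\tau=\bar\sigma\ge\kappa$. For $\tau=\kappa$, the bound on $\mathbf E[g(a_T)^2]$ also gives consistency, so (b) supplies the matching lower bound. □

### B. The Upper Bound with a Seed

**Theorem 2.** *For all $K\ge2$, $T\ge36K$ and $\nu$, `RCMAB.PH` satisfies $\bar R(\nu)\le C\varepsilon$.*

We need three lemmas. The first is the halving argument of [11], [12].

**Lemma 1.** *Condition on the seed and on the history before halving phase $r$. Suppose $k$ arms are active, and let $y_0$ have the smallest score among them. For each $x>0$, with probability at least $1-20e^{-c_0n_r\psi(x)}$, either $y_0$ is kept, or more than $k/4$ kept arms have score below $w(y_0)+x$.*

*Proof.* Call an arm misestimated if $|\hat w-w|\ge x/2$. By (6) and Markov's inequality, with the stated probability $y_0$ is not misestimated and fewer than $k/4$ arms are. Then fewer than $k/4$ arms with score at least $w(y_0)+x$ rank ahead of $y_0$. If $y_0$ is rejected, all kept arms rank ahead of it, and there are at least $k/2$ of them. □

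The bonuses ensure that few arms are close to the top.

**Lemma 2.** *Let $N(x)=|\{y:\delta_y<x\}|$. For every integer $m\ge1$,*
$$
\mathbb P[N(x)>m]\le(1-e^{-x/\eta})^m.
$$

*Proof.* We may assume $m<K$. Fix $\lambda$ and write $-w(y)=b_y+\eta\xi_y$. Condition on the set $J$ of the $m$ arms with the largest values of $-w$, and on all values outside $J$. Let $s$ be the largest value outside $J$. By memorylessness, the values in $J$ are independent and distributed as $\max\{b_y,s\}+\eta\,\mathrm{Exp}(1)$. The event $N(x)>m$ requires each of them to be below $s+x$. Each is so with probability at most $1-e^{-x/\eta}$. □

The random tolerance ensures that arms close to the top have similar means. The bound does not involve the number of such arms.

**Lemma 3.** *Fix $\xi$ and $x>0$, and regard $z$ and $\delta_y$ as functions of $\lambda$. Let*
$$
W_x(\lambda)=\max\{|\mu(y)-\mu(z)|:\delta_y\le x\}.
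$$
*Then*
$$
\int_\kappa^{\kappa+h}W_x(\lambda)^2\,d\lambda\le\frac{4x(\bar\sigma^2+M+x)}\kappa.
$$

*Proof.* Let $\mu_{\max}=\max_y\mu(y)$. Comparing $y$ with an arm of largest mean gives
$$
\delta_y\ge\kappa(\mu_{\max}-\mu(y))-\bar\sigma^2-M.
$$
So every arm with $\delta_y\le x$ has its mean in $I=[\mu_{\max}-L,\mu_{\max}]$, where $L=(\bar\sigma^2+M+x)/\kappa$.

The function $f(\lambda)=\max_y(-w(y))$ is convex and piecewise linear. Discard its finitely many breakpoints, so that $f'(\lambda)=\mu(z)$. Put $u(\lambda)=\max\{\mu(y):\delta_y\le x\}$ and
$$
B_q=\{\lambda\in[\kappa,\kappa+h]:f'(\lambda)<q\le u(\lambda)\}.
$$

Take $s<t$ in $B_q$. At $s$, one of the lines defining $f$ has slope at least $q$ and lies within $x$ of $f$. Hence $f(t)\ge f(s)-x+q(t-s)$, that is,
$$
\int_s^t(q-f')\,d\lambda\le x.
$$
The integrand is positive on $[s,t]$, because $f'$ is nondecreasing and $f'(t)<q$. Letting $s$ and $t$ approach the ends of $B_q$ gives $\int_{B_q}(q-f')\,d\lambda\le x$. By Fubini's theorem,
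$$
\int_\kappa^{\kappa+h}(u-f')^2\,d\lambda=2\int_I\int_{B_q}(q-f')\,d\lambda\,dq\le2xL.
$$
Reflecting $\lambda$ gives the same bound with the smallest mean in place of $u$. Adding the two bounds proves the lemma. □

*Proof of Theorem 2.* Since $\varepsilon\le2$, we have $\varepsilon^2\le2\varepsilon$. The maximum of $K$ standard exponentials has second moment $O(\log^2K)$, and $K\le T$. Hence
$$
\mathbf E[M^2]\le C\varepsilon^2.\tag{9}
$$

*Step 1: the returned arm has a small score gap.* The gap $\delta_{a_T}$ is the sum, over all phases, of the increase in the smallest active score.

By Lemma 1, the increase in halving phase $r$ is at least $x$ with probability at most $20e^{-c_0n_r\psi(x)}$. Its $L^2$ norm is therefore at most $C/\sqrt{n_r}$.

Each of the last two phases has $k\le4T^{1/8}$ arms. The increase is at most twice the largest of $k$ errors, each with second moment at most $Ck/T$. Its $L^2$ norm is therefore at most $Ck/\sqrt T$. Summing over the phases,
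$$
\big(\mathbf E[\delta_{a_T}^2]\big)^{1/2}\le C\sqrt{K/T}+CT^{-3/8}\le C\varepsilon.\tag{10}
$$

*Step 2: the first term of (5).* The optimality of $y^*$ gives $\mu(y)-\mu(y^*)\le\bar\sigma^2/\kappa$ for every $y$. Thus
$$
\begin{aligned}
\Delta_y&=w(y)-w(y^*)+(\lambda-\kappa)(\mu(y)-\mu(y^*))+\eta(\xi_y-\xi_{y^*})\\
&\le\delta_y+h\bar\sigma^2/\kappa+M.
\end{aligned}
$$
By (9) and (10), $\mathbf E[\Delta_{a_T}]\le C\varepsilon$.

*Step 3: $z$ reaches the final phase.* Let $F$ be the event that it does not. We claim that
$$
\mathbb P[F]\le C\varepsilon.\tag{11}
$$
Put $x_1=\eta(\log T)/16=6\varepsilon/\sqrt{c_0}$. The claim is trivial if $x_1>1$, so assume $x_1\le1$. Lemma 2 with $m=\lfloor T^{1/8}\rfloor$ gives
$$
\mathbb P[N(x_1)>T^{1/8}]\le\exp(-T^{1/16}/2)\le CT^{-1/4}.
$$
Fix a seed with $N(x_1)\le T^{1/8}$. Every halving phase has $k/4>T^{1/8}$, so the second alternative in Lemma 1 is impossible while $z$ is active. Moreover,
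$$
c_0n_rx_1^2\ge(4/3)^r(T/K)\,\varepsilon^2\ge(4/3)^r\log(T/K).
$$
So $z$ is lost during halving with probability at most $20\sum_r(K/T)^{(4/3)^r}\le CK/T\le C\varepsilon$.

For the shortlist phase, put $x_2=\eta T^{-1/8}\ge cT^{-3/8}/\log T$. Lemma 2 gives $\mathbb P[N(x_2)>2]\le T^{-1/4}$. If $z$ is active, $N(x_2)\le2$, and all errors in this phase are below $x_2/2$, then $z$ is kept. Each arm is pulled at least $T^{7/8}/24$ times. By (6), some error reaches $x_2/2$ with probability at most
$$
16T^{1/8}\exp(-cT^{1/8}/\log^2T)\le CT^{-1/4}.
$$
This proves (11).

*Step 4: the second term of (5).* Since $z$ is determined by the seed, this term is at most $\mathbf E[G]$, where $G=(\mu(a_T)-\mu(z))^2$. The definition of $w$ gives $\kappa|\mu(y)-\mu(z)|\le\bar\sigma^2+\delta_y+M$. By (9)–(11),
$$
\mathbf E[G\mathbf 1_F]\le3\kappa^{-2}\big(\bar\sigma^4\,\mathbb P[F]+\mathbf E[\delta_{a_T}^2]+\mathbf E[M^2]\big)\le C\varepsilon.
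$$

Outside $F$, the finalists are $z$ and some arm $y$. Let $j\ge1$ satisfy $j-1<\sqrt T\,\delta_y\le j$, so that $T\psi(\delta_y)\ge j-1$. By (6), $y$ wins the final phase with conditional probability at most $8e^{-c_0(j-1)/12}$. If it wins, then $G\le W_{j/\sqrt T}(\lambda)^2$; otherwise $G=0$. Hence
$$
\mathbf E[G\mathbf 1_{F^c}\mid\lambda,\xi]\le8\sum_{j\ge1}e^{-c_0(j-1)/12}\,W_{j/\sqrt T}(\lambda)^2.
$$
Average over $\lambda$ using Lemma 3, and then over $\xi$ using (9):
$$
\mathbf E[G\mathbf 1_{F^c}]\le\frac C{h\sqrt T}\sum_{j\ge1}j^2e^{-c_0(j-1)/12}\le CT^{-1/4}.
$$
Together with Step 2, this proves the theorem. □

### C. The Matching Lower Bound

**Theorem 3.** *For $K\ge2$ and $T\ge36K$, there is a distribution $\Pi$ on instances such that every algorithm satisfies*
$$
\int R(\mathcal A,\nu)\,d\Pi(\nu)\ge c\,\varepsilon.
$$
*For algorithms that pull no arm more than $n$ times, a suitable $\Pi$ gives the lower bound $c\,n^{-1/4}$.*

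*Proof.* We construct one distribution for each term of (2) and take their equal mixture. Put $v=\bar\sigma^2/2$ and $d_0=v/\kappa$.

*The first term.* Let $b=d_0T^{-1/4}/2$. Draw the instance $\nu_d$ from the proof of Theorem 1(a), with $d$ uniform on $[d_0-b,d_0+b]$.

Suppose $p(d)\ne1/2$ throughout this interval. By continuity, on one half of the interval the algorithm errs with probability at least $1/2$. The average of (7) is then at least $\kappa b/8$.

Otherwise, (8) gives a subinterval of length $\min\{b,\bar\sigma/(2\sqrt T)\}$ on which $p\in[1/4,3/4]$. Since $d\ge d_0/2$, the average of (7) is at least
$$
\frac3{16}\cdot\frac{d_0^2}4\cdot\min\Big\{\frac12,\frac{\bar\sigma}{4b\sqrt T}\Big\}.
$$
Both bounds are at least $cT^{-1/4}$. If no arm is pulled more than $n$ times, then (8), and hence this whole argument, holds with $n$ in place of $T$.

*The second term.* Now let
$$
b=\min\Big\{\frac{\bar\sigma}8,\frac{d_0}2\Big\}\sqrt{\frac KT\log\frac TK}\le\frac{d_0}2.
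$$
In the instance $\nu^0$, arm $K$ is $\mathcal N(0,\bar\sigma^2/2)$ and the other arms are $\mathcal N(d_0-b,\bar\sigma^2)$. For $j<K$, obtain $\nu^j$ by raising the mean of arm $j$ to $d_0+b$. Give $\nu^0$ probability $1/2$ and split the remainder equally among the $\nu^j$. Arm $K$ is best by a margin of $\kappa b$ in $\nu^0$, and has gap $\kappa b$ in every other $\nu^j$.

Let $q_j=\mathbb P_{\nu^j}[a_T=K]$. If $q_0\le1/2$, then $R(\mathcal A,\nu^0)\ge\kappa b/2$ and we are done. Suppose $q_0>1/2$. At least half of the indices $j\in[K-1]$ satisfy
$$
\mathbf E_{\nu^0}[s_T(j)]\le2T/(K-1)\le4T/K.
$$
For each of these, (3) gives
$$
\frac12\log\frac1{q_j}-\log2\le\frac{4T}K\cdot\frac{2b^2}{\bar\sigma^2}\le\frac18\log\frac TK,
$$
so $q_j\ge\frac14(K/T)^{1/4}$.

If $q_j\ge1/2$, then $R(\mathcal A,\nu^j)\ge\kappa b/2$. If $q_j<1/2$, we use that arm $K$ has mean $0$ while all other arms have mean at least $d_0/2$:
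$$
R(\mathcal A,\nu^j)\ge q_j(1-q_j)\frac{d_0^2}4\ge\frac{d_0^2}{32}\Big(\frac KT\Big)^{1/4}\ge\frac{d_0^2}{32}\sqrt{\frac KT\log\frac TK}.
$$
The last step uses $\log t\le\sqrt t$. These instances have total probability at least $1/4$, which completes the proof. □

**Corollary 1.** *For all $K\ge2$ and $T\ge36K$,*
$$
c\,\varepsilon\ \le\ \sup_\Pi\inf_{\mathcal A}\int R(\mathcal A,\nu)\,d\Pi(\nu)\ \le\ \bar R^*(K,T)\ \le\ C\varepsilon.
$$

*Proof.* The outer inequalities are Theorems 3 and 2. For any $\Pi$ and any seeded algorithm, Fubini's theorem gives
$$
\inf_{\mathcal A}\int R\,d\Pi\le\mathbf E_U\int R(\mathcal A_U,\nu)\,d\Pi\le\sup_\nu\bar R(\nu).\qquad\square
$$

Thus (2) is also the optimal order of the unseeded excess risk (4), averaged over a least favorable distribution of instances.

## VI. Examples

The values in this section are computed from formulas, not simulated.

Dataset S1 of [1] has means $(1.0,1.5,1.3)$ and variances $(0.2,0.5,0.1)$. At $\kappa=2$, the last two arms tie with $\omega=-2.5$. By the central limit theorem, `RCMAB.SR` returns each of them with probability tending to $1/2$. It therefore returns an optimal arm with probability tending to one, while its excess risk tends to $0.2^2/4=0.01$. By Theorem 2, the seeded excess risk of `RCMAB.PH` tends to zero.

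Table I evaluates Theorem 1 at $\bar\sigma^2=0.5$, the largest variance in that dataset.

TABLE I. Limiting worst-case excess risk of `RCMAB.SR`.

| true $\kappa$ | run with $\kappa$ | run with $\max\{\kappa,\bar\sigma\}$ (minimax) |
|---|---|---|
| 1.0 | 0.0625 | 0.0625 |
| 0.5 | 0.250 | 0.209 |
| 0.1 | 6.250 | 0.432 |

## VII. Conclusion

Identifying the arm with the best mean-variance does not by itself control the mean-variance of the resulting payoff. Without a seed, the minimax excess risk tends to the constant (1), which Successive Rejects attains with tolerance $\max\{\kappa,\bar\sigma\}$. With a seed drawn in advance, the minimax excess risk has exact order $T^{-1/4}+\sqrt{(K/T)\log(T/K)}$. We have not determined the leading constants in this rate or their sharp dependence on $\kappa$ and $\bar\sigma$.

## References

[1] X. Yu, I. King, and M. R. Lyu, "Risk control of best arm identification in multi-armed bandits via successive rejects," in *ICDM*, 2017.

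[2] J.-Y. Audibert, S. Bubeck, and R. Munos, "Best arm identification in multi-armed bandits," in *COLT*, 2010.

[3] A. Kagrecha, J. Nair, and K. Jagannathan, "Statistically robust, risk-averse best arm identification in multi-armed bandits," arXiv:2008.13629.

[4] A. Sani, A. Lazaric, and R. Munos, "Risk-aversion in multi-armed bandits," in *NIPS*, 2012.

[5] S. Vakili and Q. Zhao, "Risk-averse multi-armed bandit problems under mean-variance measure," arXiv:1604.05257.

[6] S. Vakili, A. Boukouvalas, and Q. Zhao, "Decision variance in online learning," preprint, 2018.

[7] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *STOC*, 2022.

[8] R. Deb and A. Banerjee, "The cost of replicability in stochastic bandits," arXiv:2612.00944.

[9] M. Hopkins, S. Liu, C. Ye, and Y. Yoshida, "From generative to episodic: Sample-efficient replicable reinforcement learning," arXiv:2507.11926.

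[10] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, and M. Hajiaghayi, "Replicable composition," arXiv:2604.10423.

[11] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, vol. 7, 2006.

[12] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," in *ICML*, 2013.

[13] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, vol. 71, 2005.

[14] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *Journal of Machine Learning Research*, vol. 17, 2016.

[15] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, vol. 28, 2000.
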